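# A SECOND-MOMENT PROOF OF THE ORACLE INEQUALITY FOR HAZARD RATE ESTIMATION UNDER CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel and Comte proved an oracle inequality for a penalized projection estimator of the hazard rate, built from right-censored data with a random penalty. We give a short proof of their theorem, for the same estimator, penalties and projection spaces. Two applications of the variance formula for counting process martingales replace both the strong representation of the Kaplan-Meier estimator and Talagrand's inequality. The hazard rate need only be square integrable, and the remainder $\ln^2(n)/n$ is reduced to $\ln(n)/n$.

*AMS Classification:* 62G05; 62N02.

*Keywords.* Adaptive estimation. Counting process. Hazard rate. Model selection. Random penalty.

## 1. Introduction

A patient may leave a clinical study, or a component may still be working when a test ends, so that only a lower bound on the lifetime is recorded. From such right-censored data, the hazard rate $h$ can be estimated by projection on a finite dimensional space. The best dimension depends on the smoothness of $h$ and has to be chosen from the sample.

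Brunel and Comte (2004), cited below as [BC], make this choice by penalizing a contrast built on the Kaplan-Meier estimator. Their main result is an oracle inequality, proved for a theoretical penalty (Theorem 4.1) and then for two data-driven ones (Theorem 4.2 and Corollary 4.1). They linearize the contrast by the strong representation of Lo et al. (1989) and bound the remainder basis by basis, through the derivatives of the basis functions. The linear part is controlled by Talagrand's (1996) inequality, and the first random penalty also calls for Rosenthal's inequality. Other contrasts are studied by Brunel and Comte (2005) and Plancade (2011). The closest works in method are those of Reynaud-Bouret (2006) and Comte et al. (2011), who select models for the intensity of a counting process by martingale arguments. The former relies on a concentration inequality for martingale chi-square statistics, the latter on a Bernstein inequality and chaining.

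Our proof needs no exponential bound for the error on a model. On a single event of large probability, which does not depend on the models, this error is a martingale integral plus a term of norm $O(1/n)$. The squared norm of the martingale integral is a double integral. Its diagonal part has the size of the penalty. Its off-diagonal part has second moment $O(D/n^2)$ in dimension $D$, and so costs only $O(1/n)$ beyond a fraction of the penalty. Since the models are nested, it is enough to pay this cost for $O(\ln n)$ of them. The resulting bound also controls the random penalty.

The ingredients are not new. The martingale approach is due to Aalen (1978) and, for smoothing, to Ramlau-Hansen (1983). Removing the diagonal from an integrated squared error is a classical device, see Hall (1984), Houdré and Reynaud-Bouret (2003), and Lerasle (2012), who also treats unbounded densities. Double martingale integrals for censored data are studied by Fernández and Rivera (2018). Baraud (2000) uses moment bounds instead of exponential ones in model selection, and Kneip (1994) exploits the ordering of a family of estimators. The comparison of contrasts (4.4) is the standard one of Birgé and Massart (1997), in the form used in [BC]. Our contribution is the observation that one second moment suffices for the whole theorem.

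Section 2 gives the model and the three classical facts that we use. Section 3 defines the projection estimators and bounds their errors simultaneously. Section 4 contains the oracle inequality. The two lemmas are proved in Section 5.

## 2. Notations and assumptions

The lifetimes $X_1^0,\dots,X_n^0$, $n\ge2$, are i.i.d. and nonnegative, with distribution function $F^0$, density $f^0$ and hazard rate $h=f^0/(1-F^0)$. The censoring times $C_1,\dots,C_n$ are i.i.d., nonnegative and independent of the lifetimes, with an arbitrary distribution function $G$. The data are
$$X_i=X_i^0\wedge C_i,\qquad \delta_i=\mathbf 1_{\{X_i^0\le C_i\}}.$$
Let $F$ be the distribution function of $X_1$, so that $\bar F=1-F=(1-F^0)(1-G)$. Set
$$F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1_{\{X_i\le x\}},\qquad \hat F_n=\frac n{n+1}F_n .$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2([0,1])$. We work under the two conditions, in force throughout [BC],
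$$\|h\|<\infty,\qquad p:=\bar F(1)>0,\tag{2.1}$$
and we put
$$V=\int_0^1\frac{h(x)}{\bar F(x)}\,dx .$$
If $V=0$, then $h=0$ almost everywhere on $[0,1]$ and all the estimators of $h$ below vanish almost surely. We therefore suppose that $V>0$.

The cumulative hazard is estimated by $H_n=-\ln\bar F_n^0$, where
$$\bar F^0_n(x)=\prod_{i:\,X_{(i)}\le x}\Big(\frac{n-i+1}{n-i+2}\Big)^{\delta_{(i)}}$$
is the modified Kaplan-Meier estimator. Here $X_{(i)}$ is the $i$th order statistic and $\delta_{(i)}$ is its indicator. The product of all $n$ fractions is $1/(n+1)$, so $H_n\le\ln(n+1)$. Introduce
$$N(x)=\sum_{i=1}^n\delta_i\mathbf 1_{\{X_i\le x\}},\qquad Y(x)=\sum_{i=1}^n\mathbf 1_{\{X_i\ge x\}},\qquad M(x)=N(x)-\int_0^xY(u)h(u)\,du .$$
Almost surely, no uncensored observation equals $0$, $1$ or another observation. Hence the jumps of $N$ have size one, $Y(X_{(i)})=n-i+1$ whenever $\delta_{(i)}=1$, and
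$$dH_n=\ln(1+1/Y)\,dN.\tag{2.2}$$

We use the following three classical results.

- *The variance formula* (Fleming and Harrington (1991), Theorem 1.3.1 and Sections 2.4-2.5). Consider the filtration generated at time $x$ by the variables $\mathbf 1_{\{X_i\le u\}}$ and $\delta_i\mathbf 1_{\{X_i\le u\}}$, $u\le x$, $i\le n$. Then $M$ is a martingale on $[0,1]$ and, for every bounded predictable process $\phi$, the pathwise Stieltjes integral satisfies
$$\mathbb E\Big(\int_0^1\phi\,dM\Big)^2=\mathbb E\int_0^1\phi^2(x)Y(x)h(x)\,dx.\tag{2.3}$$
- *Hoeffding's (1963) inequality.* If $T$ is the mean of $n$ i.i.d. variables with values in $[0,b]$, then $\mathbb P(|T-\mathbb ET|>u)\le2e^{-2nu^2/b^2}$ for all $u>0$.
- *The Dvoretzky-Kiefer-Wolfowitz inequality* (Massart (1990)). For all $u>0$, $\mathbb P(\|F_n-F\|_\infty>u)\le2e^{-2nu^2}$.

Each of the last two is used once, with $u$ independent of $n$.

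## 3. Study of the projection estimators

### 3.1. The spaces of approximation

Let $(S_m)_{m\in\mathcal M_n}$ be a finite collection of linear spaces of Borel functions in $\mathbb L^2([0,1])$, with dimensions $D_m$, such that:

- **(M1)** of any two of the spaces, one contains the other, and $1\le D_m\le\sqrt n$ for all $m$;
- **(M2)** $\sup_{[0,1]}|t|\le\Phi_0\sqrt{D_m}\,\|t\|$ for all $m$ and all $t\in S_m$.

This covers the four collections in the theorem of [BC]: trigonometric polynomials [T], dyadic piecewise polynomials [DP], wavelets [W] and dyadic splines [B]. Each is nested by construction, the bound $D_m\le\sqrt n$ is a hypothesis of that theorem, and (M2) is the property that defines its constant $\Phi_0$.

Take any orthonormal basis $(\varphi_\lambda)_{\lambda\in\Lambda_m}$ of $S_m$. Its explicit form plays no role, so splines need no separate treatment. Let $\mathcal K_m(x,y)=\sum_{\lambda\in\Lambda_m}\varphi_\lambda(x)\varphi_\lambda(y)$. The function $t=\mathcal K_m(x,\cdot)$ satisfies $\|t\|^2=t(x)\le\Phi_0\sqrt{D_m}\|t\|$, whence
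$$\int_0^1\mathcal K_m^2(x,y)\,dy=\mathcal K_m(x,x)\le\Phi_0^2D_m.\tag{3.1}$$

### 3.2. The estimators

The estimator $\hat h_m$ minimizes over $S_m$ the contrast
$$\gamma_n(t)=\|t\|^2-2\int_0^1t\,dH_n .$$
Thus $\hat h_m=\sum_{\lambda\in\Lambda_m}\big(\int_0^1\varphi_\lambda\,dH_n\big)\varphi_\lambda$. Let $h_m$ be the orthogonal projection of $h$ on $S_m$, and set
$$\nu_n(t)=\int_0^1t\,dH_n-\langle t,h\rangle,\qquad e_m=\|\hat h_m-h_m\|^2,\qquad v_m=\Phi_0^2V\frac{D_m}n .$$
By the Cauchy-Schwarz inequality,
$$e_m=\sum_{\lambda\in\Lambda_m}\nu_n^2(\varphi_\lambda)=\sup_{t\in S_m,\,\|t\|\le1}\nu_n^2(t).\tag{3.2}$$
In particular, $e_m\le e_{m'}$ when $S_m\subset S_{m'}$. Moreover $\|\hat h_m\|^2=\int_0^1\hat h_m\,dH_n\le\Phi_0\sqrt{D_m}\|\hat h_m\|\ln(n+1)$, which gives the rough bound
$$\|\hat h_m-h\|^2\le2\|h\|^2+2\Phi_0^2\sqrt n\,\ln^2(n+1)\qquad\text{for all }m.\tag{3.3}$$

### 3.3. Control of the variance term

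From now on, $K$ denotes a constant that may change from line to line. It depends only on $\|h\|$, $p$, $V$, $\Phi_0$ and the penalty constant $\kappa$ of Section 4. Define
$$T_n=\frac1n\int_0^1\frac{dN}{\bar F^2},\qquad \Omega_n=\Big\{\|F_n-F\|_\infty\le\frac p{40}\Big\}\cap\Big\{|T_n-V|\le\frac V{20}\Big\}.$$
The variable $T_n$ is the mean of $n$ i.i.d. variables with values in $[0,p^{-2}]$. The uncensored observations have subdensity $f^0(1-G)=h\bar F$, so $\mathbb ET_n=V$. The two inequalities of Section 2 give
$$\mathbb P(\Omega_n^c)\le2e^{-np^2/800}+2e^{-np^4V^2/200}.\tag{3.4}$$

The main step is the following lemma, proved in Section 5.1.

**Lemma 3.1.** *For each $m\in\mathcal M_n$, there is a random variable $Z_m\ge0$ with $\mathbb EZ_m\le K/n$ such that $e_m\le\frac32v_m+Z_m$ on $\Omega_n$.*

Nestedness makes this bound uniform over the collection.

**Proposition 3.1.** *There is a random variable $R_n\ge0$ with $\mathbb ER_n\le K\ln(n)/n$ such that, on $\Omega_n$,*
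$$e_m\le3v_m+R_n\qquad\text{for all }m\in\mathcal M_n.\tag{3.5}$$

*Proof.* Group the models according to the interval $[2^j,2^{j+1})$, $j\geq 0$, that contains $D_m$. There are at most $1+\log_2\sqrt n$ nonempty groups. Choose a largest model in each, and let $R_n$ be the sum of the $Z_m$ over the chosen models. If $m^*$ is the model chosen in the group of $m$, then $S_m\subset S_{m^*}$ and $v_{m^*}\le2v_m$. On $\Omega_n$, therefore,
$$e_m\le e_{m^*}\le\tfrac32v_{m^*}+Z_{m^*}\le3v_m+R_n.\qquad\square$$

## 4. The penalized estimator

### 4.1. Theoretical and random penalties

The model is selected by
$$\hat m\in\arg\min_{m\in\mathcal M_n}\big[\gamma_n(\hat h_m)+\mathrm{pen}(m)\big],\qquad \mathrm{pen}(m)=\kappa\,\Phi_0^2\,\hat V\,\frac{D_m}n,$$
where $\hat V$ is one of the three quantities considered in [BC]:

**(a)** $\hat V=V$;

**(b)** $\displaystyle\hat V=\int_0^1\frac{\hat h_{m_n}(x)}{1-\hat F_n(x)}\,dx$, where $m_n\in\mathcal M_n$ satisfies condition (4.11) of [BC], namely
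$$\|h-h_{m_n}\|\le\frac{pV}{16};\tag{4.1}$$

**(c)** $\displaystyle\hat V=\frac1n\sum_{i=1}^n\frac{\delta_i\mathbf 1_{\{X_i\le1\}}}{(1-\hat F_n(X_i))^2}$.

The next lemma, deduced from Proposition 3.1 in Section 5.2, lets us treat the three cases together.

**Lemma 4.1.** *Let $n\ge40/p$. In each of the cases* (a), (b), (c), *we have on $\Omega_n$*
$$|\mathrm{pen}(m)-\kappa v_m|\le\frac\kappa4v_m+K\Big(\frac1n+R_n\Big)\qquad\text{for all }m\in\mathcal M_n.\tag{4.2}$$

### 4.2. The oracle inequality

**Theorem 4.1.** *Assume* (2.1), (M1) *and* (M2), *and let $\kappa\ge16$. In each of the cases* (a), (b), (c),
$$\mathbb E\|\hat h_{\hat m}-h\|^2\le\min_{m\in\mathcal M_n}\Big(3\|h-h_m\|^2+4\kappa\,\Phi_0^2V\frac{D_m}n\Big)+K\frac{\ln(n)}n,\tag{4.3}$$
*where $K$ depends only on $\|h\|$, $p$, $V$, $\Phi_0$ and $\kappa$.*

*Proof.* For $2\le n<40/p$, the result follows from (3.3) by taking $K$ large enough. Let $n\ge40/p$, fix $m\in\mathcal M_n$ and put $t=\hat h_{\hat m}-h_m$. By the definitions of $\hat m$ and $\hat h_m$,
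$$\gamma_n(\hat h_{\hat m})+\mathrm{pen}(\hat m)\le\gamma_n(h_m)+\mathrm{pen}(m).$$
Since $\gamma_n(s)=\|s-h\|^2-\|h\|^2-2\nu_n(s)$, this reads
$$\|\hat h_{\hat m}-h\|^2\le\|h-h_m\|^2+2\nu_n(t)+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$
The function $t$ lies in the larger of $S_m$ and $S_{\hat m}$, so (3.2) gives
$$2\nu_n(t)\le\tfrac14\|t\|^2+4(e_m+e_{\hat m})\le\tfrac12\|\hat h_{\hat m}-h\|^2+\tfrac12\|h-h_m\|^2+4(e_m+e_{\hat m}).$$
Hence, whatever the sign of the penalty,
$$\|\hat h_{\hat m}-h\|^2\le3\|h-h_m\|^2+8(e_m+e_{\hat m})+2\,\mathrm{pen}(m)-2\,\mathrm{pen}(\hat m).\tag{4.4}$$

On $\Omega_n$, by (3.5) and (4.2), the right-hand side is at most
$$3\|h-h_m\|^2+\Big(24+\frac{5\kappa}2\Big)v_m+\Big(24-\frac{3\kappa}2\Big)v_{\hat m}+K\Big(\frac1n+R_n\Big).$$
As $24\le3\kappa/2$, the coefficient of $v_m$ is at most $4\kappa$ and that of $v_{\hat m}$ is nonpositive. Therefore
$$\mathbb E\big(\|\hat h_{\hat m}-h\|^2\mathbf 1_{\Omega_n}\big)\le3\|h-h_m\|^2+4\kappa v_m+K\frac{\ln(n)}n .$$
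Finally, (3.3) and (3.4) give $\mathbb E\big(\|\hat h_{\hat m}-h\|^2\mathbf 1_{\Omega_n^c}\big)\le K/n$. $\square$

**Remark 4.1.** Case (a) gives Theorem 4.1 of [BC] with the same constants $3$ and $4$. Cases (b) and (c) give their Theorem 4.2 and Corollary 4.1, where one may take the universal constants $\kappa=16$ and $K_0=64$. The remainder is smaller by a factor $\ln(n)$. We use neither the smoothness of the basis functions nor the boundedness of $h$, which enters the proof in [BC] through Talagrand's inequality. Their Theorem 4.3, on irregular partitions with a different penalty, is a separate result and is not considered here.

**Remark 4.2.** The adaptive rate follows in the usual way. Suppose that $\mathcal M_n$ contains all the models of one of the four collections with $D_m\le\sqrt n$, and that $\|h-h_m\|=O(D_m^{-\alpha})$ for some $\alpha>1/2$. Taking $D_m$ of order $n^{1/(2\alpha+1)}$ in (4.3) gives a risk $O(n^{-2\alpha/(2\alpha+1)})$.

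## 5. Proofs

### 5.1. Proof of Lemma 3.1

For $x\in[0,1]$, let
$$W(x)=\ln\Big(1+\frac1{Y(x)}\Big)\quad\text{if }Y(x)\ge\frac{19}{20}\,n\bar F(x),\qquad W(x)=0\quad\text{otherwise}.$$
This is a Borel function of $(x,Y(x))$, and $Y$ is adapted and left-continuous, so $W$ is predictable. Since $\ln(1+u)\le u$, we have on the whole probability space
$$0\le W\le\frac{20}{19\,n\bar F},\qquad WY\le1,\qquad W^2Y\le\frac2{np}.\tag{5.1}$$

*Reduction to a martingale integral.* On $\Omega_n$, we have $Y\ge n(1-F_n)\ge\frac{19}{20}n\bar F$ on all of $[0,1]$. Then (2.2) becomes $dH_n=W\,dN$, so that
$$\nu_n(t)=\int_0^1tW\,dM-\langle t,(1-WY)h\rangle .$$
The bound $\ln(1+u)\ge u-u^2/2$ gives $0\le1-WY\le1/(2Y)\le1/(np)$ on this event. Define, on the whole probability space,
$$\chi_m^2=\sum_{\lambda\in\Lambda_m}\Big(\int_0^1\varphi_\lambda W\,dM\Big)^2=\int_0^1\!\!\int_0^1\mathcal K_m(x,y)W(x)W(y)\,dM(y)\,dM(x).$$
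By (3.2), the triangle inequality and Bessel's inequality,
$$e_m\le\Big(\chi_m+\frac{\|h\|}{np}\Big)^2\le\frac65\chi_m^2+\frac{6\|h\|^2}{(np)^2}\qquad\text{on }\Omega_n.\tag{5.2}$$

Almost surely, $dM$ is a finite signed measure on $[0,1]$ whose atoms are those of $dN$, each of mass one. Splitting the square $[0,1]^2$ into its diagonal and two symmetric triangles, we get
$$\chi_m^2=\int_0^1\mathcal K_m(x,x)W^2(x)\,dN(x)+2U_m,\tag{5.3}$$
where
$$U_m=\int_0^1A_m(x)W(x)\,dM(x),\qquad A_m(x)=\int_{[0,x)}\mathcal K_m(x,y)W(y)\,dM(y).$$

*The diagonal part.* By (3.1) and (5.1), and since $(20/19)^2(21/20)<6/5$,
$$\int_0^1\mathcal K_m(x,x)W^2(x)\,dN(x)\le\Big(\frac{20}{19}\Big)^2\frac{\Phi_0^2D_m}n\,T_n\le\frac65v_m\qquad\text{on }\Omega_n.\tag{5.4}$$

*The off-diagonal part.* We have $A_m(x)=\sum_\lambda\varphi_\lambda(x)\int_{[0,x)}\varphi_\lambda W\,dM$. Each term is a deterministic Borel function times an adapted left-continuous process, so $A_m$ is predictable. It is also bounded, because the total variation of $M$ on $[0,1]$ is at most $n(1+\|h\|)$.

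Apply (2.3) first to $U_m$, and then, for fixed $x$, to $A_m(x)$. Using the last bound of (5.1) both times, we obtain
$$\mathbb EU_m^2\le\frac2{np}\int_0^1\mathbb E\big[A_m^2(x)\big]h(x)\,dx\le\frac4{(np)^2}\int_0^1\!\!\int_0^1\mathcal K_m^2(x,y)h(x)h(y)\,dy\,dx .$$
Now $h(x)h(y)\le\frac12\big(h^2(x)+h^2(y)\big)$. The symmetry of $\mathcal K_m$ and (3.1) then give
$$\mathbb EU_m^2\le\frac{4\Phi_0^2D_m\|h\|^2}{(np)^2}=\frac{4\|h\|^2}{np^2V}\,v_m.\tag{5.5}$$

*Conclusion.* Since $2U_m\le v_m/20+20U_m^2/v_m$, it follows from (5.3) and (5.4) that $\chi_m^2\le\frac54v_m+20U_m^2/v_m$ on $\Omega_n$. By (5.2), we have $e_m\le\frac32v_m+Z_m$ on $\Omega_n$, with
$$Z_m=\frac{24\,U_m^2}{v_m}+\frac{6\|h\|^2}{(np)^2}.$$
By (5.5),
$$\mathbb EZ_m\le\frac{96\|h\|^2}{np^2V}+\frac{6\|h\|^2}{(np)^2}\le\frac Kn.\qquad\square$$

### 5.2. Proof of Lemma 4.1

It suffices to show that
$$|\hat V-V|\le\frac V4+K\Big(\frac1{\sqrt n}+R_n\Big)\qquad\text{on }\Omega_n.\tag{5.6}$$
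Indeed, (4.2) follows on multiplying by $\kappa\Phi_0^2D_m/n$ and using $D_m/n\le1/\sqrt n$ in the last term.

Case (a) is immediate. For the other two, note that on $\Omega_n$ we have $|\hat F_n-F|\le1/(n+1)+p/40\le p/20$. Hence
$$\frac{20}{21}\le\frac{\bar F}{1-\hat F_n}\le\frac{20}{19}\qquad\text{on }[0,1].\tag{5.7}$$

In case (c), (5.7) gives $(20/21)^2T_n\le\hat V\le(20/19)^2T_n$. Together with $|T_n-V|\le V/20$, this yields $\frac45V\le\hat V\le\frac65V$, and (5.6) holds.

In case (b), write
$$\hat V-V=\int_0^1\frac h{\bar F}\Big(\frac{\bar F}{1-\hat F_n}-1\Big)dx+\int_0^1\frac{\hat h_{m_n}-h}{1-\hat F_n}\,dx .$$
By (5.7), the Cauchy-Schwarz inequality and (4.1),
$$|\hat V-V|\le\frac V{19}+\frac{20}{19p}\Big(\frac{pV}{16}+\sqrt{e_{m_n}}\Big)\le\frac V8+\frac{2\sqrt{e_{m_n}}}p\le\frac V4+\frac{8\,e_{m_n}}{p^2V}.$$
Proposition 3.1 gives $e_{m_n}\le3\Phi_0^2V/\sqrt n+R_n$ on $\Omega_n$, which proves (5.6). $\square$
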